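# Dual Solvability for All Bounded Costs Is Equivalent to Layered Controllability in Deterministic Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average cost problem for a deterministic semi-Markov decision process on Borel spaces leads to a pair of infinite linear programs. The dual is known to be solvable when any two states can be joined at uniformly bounded cost and time. We prove a converse. With unit transition times, the dual is solvable for every bounded Borel cost if and only if the model is *layered*: for some $D$, whatever can be reached can be reached in $D$ steps, and no trajectory makes more than $D$ irreversible steps. Strong duality then holds for all bounded costs and transition times whose sum is bounded away from zero. In compact continuous models with countably many communicating classes, it suffices to test continuous costs. Under the usual semicontinuity assumptions on bounded data, a compact layered model has a stationary deterministic policy that is optimal from every state. We also use error bounds to characterize dual solvability for all costs in weighted spaces, and the absence of a duality gap for all bounded costs.

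## 1 Introduction

The linear programming approach to average cost control optimizes over invariant state-action measures. Its dual looks for a cost rate together with a price for each state, and optimal prices are what link the linear programs to the optimality equation. Standard continuity and compactness assumptions give a primal solution and exclude a duality gap, but they do not give a dual solution. The general theory therefore works with maximizing sequences or assumes that one of them is bounded; see Hernández-Lerma and Lasserre (1994, 1999) and Yu (2019).

Klabjan and Adelman (2006) extend this approach to semi-Markov decision processes in which transitions may take no time. For deterministic transition laws they obtain a dual solution, and from it an optimal stationary deterministic policy. Their key hypothesis, Assumption A9, requires every state to be steerable to every other at uniformly bounded cost and time. It holds in the replenishment models of Adelman and Klabjan (2005), but it is restrictive. This raises the question of which deterministic laws have a duality theory like that of finite linear programs.

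We answer this question. For bounded Borel costs, and without topological assumptions, the dual is always solvable exactly when the model is layered (Theorem 3). This means that finite distances between states are uniformly bounded, and that a trajectory passes through a bounded number of communicating classes. Solvability for all costs with unit transition times then implies strong duality for all bounded semi-Markov data whose cost plus time is bounded away from zero.

The converse also holds within the continuous framework of Klabjan and Adelman. In a compact continuous model with countably many communicating classes, solvability for all continuous costs already forces the model to be layered (Theorem 4). If all states of such a model communicate, Assumption A9 is therefore necessary as well as sufficient. In compact layered models with bounded semicontinuous data, an optimal stationary deterministic policy exists even though the optimal cost may depend on the initial state (Theorem 5).

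The necessity proofs face two obstacles. First, the costs that are nonnegative around all cycles form a cone rather than a subspace, so the uniform boundedness principle does not apply. A localization argument takes its place. It shows that solvability for all costs is equivalent to an error bound: every path can be turned into a combination of cycles at a price controlled by its endpoints. This step allows unbounded weights (Theorem 1).

Second, the error bound concerns the way back along a path, whereas we must bound the distance forward. We pass from one to the other by an induction over scales. There is little room in this step. For bounded costs, a sublinear error bound is equivalent to the absence of duality gaps (Theorem 2), and even a logarithmic one is compatible with unbounded distances.

That controllability yields prices is classical; see Willems (1972), Leizarowitz (1985), and Müller, Angeli and Allgöwer (2015). Our sufficiency proofs use the same construction. Deterministic linear programs without controllability are studied by Gaitsgory, Parkinson and Shvartsman (2017) and Borkar, Gaitsgory and Shvartsman (2019). The closest converses known to us concern the optimality equation with a constant cost rate, which asks for more than a dual solution. They are due to Cavazos-Cadena (1988) for denumerable models under recurrence assumptions, Fernández-Gaucherand, Arapostathis and Marcus (1990) for a fixed cost, and Hochart (2016) for finite state spaces. Without control, Kocsard (2013) shows that the continuous coboundaries of a homeomorphism of a compact metric space form a closed space only in the periodic case.

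Asking for strong duality under every objective follows Duffin, Jeroslow and Karlovitz (1983), and our error bound is of the type introduced by Hoffman (1952). The induction over scales was suggested by the lower bounds for interval queries of Yao (1982) and Alon and Schieber (1987). Continuous costs are assembled by the classical gliding hump method.

Our characterizations describe the transition law. A particular cost can have a dual solution in a model that is not layered. We do not treat stochastic laws.

Section 2 describes the model. Section 3 relates duality to error bounds. Section 4 proves the characterization for bounded data, and Section 5 treats compact models.

## 2 Semi-Markov Control Model

The state space $X$ and the action space $A$ are nonempty Borel spaces. Each state $x$ has a nonempty set $A(x)$ of admissible actions, and $K=\{(x,a):a\in A(x)\}$ is Borel. The transition law is given by a Borel map $s:K\to X$. The cost $c$ and the transition time $\tau$ are nonnegative Borel functions on $K$.

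Policies may be randomized and may depend on the history. A *stationary deterministic policy* is a Borel map $f$ with $f(x)\in A(x)$. We set

$$J(\pi,x)=\limsup_{n\to\infty}\frac{E_x^\pi\sum_{k<n}c(x_k,a_k)}{E_x^\pi\sum_{k<n}\tau(x_k,a_k)},\qquad J(x)=\inf_\pi J(\pi,x),$$

where a ratio with zero denominator is $+\infty$.

Since $c$ and $\tau$ will vary, we fix a weight that determines the function spaces.

**Assumption B1.** *The functions $w:K\to[1,\infty)$ and $w_0(x)=\inf_{a\in A(x)}w(x,a)$ are Borel, and $w_0(s(x,a))\le\kappa w(x,a)$ on $K$ for some constant $\kappa$.*

This assumption is in force throughout. It is automatic for $w\equiv1$.

**Definition 1.** The data $(c,\tau)$ are *admissible* if $\delta w\le c+\tau\le w/\delta$ for some $\delta>0$.

Klabjan and Adelman (2006) use $c+\tau$ as the weight, which gives the same spaces. Admissible data may have $\tau=0$ on any part of $K$.

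We regard $e=(x,a)\in K$ as an *arc* from $o(e)=x$ to $s(e)$. A *path* with states $x_0,\dots,x_n$ is a sequence $\gamma=(e_1,\dots,e_n)$ with $o(e_i)=x_{i-1}$ and $s(e_i)=x_i$. We allow $n=0$. For a function $g$ on $K$ we write

$$g(\gamma)=\sum_{i=1}^n g(e_i),\qquad |\gamma|=n,\qquad \|\partial\gamma\|=w_0(x_0)+w_0(x_n).$$

The measure $\eta_\gamma$ counts the occurrences of each arc in $\gamma$. A *cycle* is a nonempty path with $x_n=x_0$, and it is *simple* if $x_1,\dots,x_n$ are distinct. The arcs of any path can be divided into simple cycles and one path without repeated states. A function $g$ is *cyclically nonnegative* if $g(\sigma)\ge0$ for every cycle $\sigma$.

Let $d(x,y)$ be the infimum of $w(\gamma)$ over paths from $x$ to $y$, with $\inf\emptyset=\infty$. The state $y$ is *reachable* from $x$ if $d(x,y)<\infty$. Two states *communicate* if each is reachable from the other. An arc $e$ is *irreversible* if $d(s(e),o(e))=\infty$.

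## 3 Linear Programming and the Repair of Paths

### 3.1 Linear Programs

Let $\mathbb B_{w_0}(X)$ consist of the Borel functions $u$ with $\sup|u|/w_0<\infty$. The primal program (P) is

$$\inf\Big\{\int_K c\,d\mu\ :\ \mu\ge0,\ \int_K w\,d\mu<\infty,\ \int_K\tau\,d\mu=1,\ \mu\circ o^{-1}=\mu\circ s^{-1}\Big\},$$

and the dual program (D) is

$$\sup\big\{\rho\in\mathbb R\ :\ u\in\mathbb B_{w_0}(X),\ \ \rho\,\tau(e)+u(o(e))-u(s(e))\le c(e)\text{ for all }e\in K\big\}.$$

A program is *solvable* if some feasible point attains its value.

Let $\rho_{\rm cyc}$ be the infimum of $c(\sigma)/\tau(\sigma)$ over cycles with $\tau(\sigma)>0$. For such a cycle, $\eta_\sigma/\tau(\sigma)$ is primal feasible. Assumption B1 allows us to integrate the dual constraint against any primal feasible measure. Hence

$$0\le\sup(D)\le\inf(P)\le\rho_{\rm cyc}.\tag{1}$$

We call $u\in\mathbb B_{w_0}(X)$ a *potential* for $g$ if $u(o(e))-u(s(e))\le g(e)$ on $K$. Thus $\rho$ is dual feasible exactly when $c-\rho\tau$ has a potential. Every number below a feasible one is feasible.

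**Lemma 1.** A Borel function $g$ has a potential if and only if, for some $C\ge0$,

$$g(\gamma)\ge-C\|\partial\gamma\|\quad\text{for every path }\gamma.\tag{2}$$

Under (2), the potential can be chosen with $|u|\le Cw_0$. In particular, $g$ has a potential if it is cyclically nonnegative and is negative on only finitely many arcs.

*Proof.* Summing the potential inequality along a path gives (2). Conversely, assume (2) and let

$$\bar u(x)=\inf\{g(\gamma)+Cw_0(y): y\in X,\ \gamma\text{ a path from }x\text{ to }y\}.$$

Then $|\bar u|\le Cw_0$ and $\bar u(o(e))\le g(e)+\bar u(s(e))$. The sets $\{\bar u<t\}$ are analytic. It remains to replace $\bar u$ by a Borel function.

Start with $u_0=-Cw_0$. Given a Borel function $u_n\le\bar u$, put

$$v(y)=\max\Big\{u_n(y),\ \sup_{e:\,s(e)=y}\big[u_n(o(e))-g(e)\big]\Big\}.$$

We have $v\le\bar u$, and the sets $\{v>t\}$ are analytic. Disjoint analytic sets are separated by a Borel set (Kechris (1995), Theorem 14.7). For each rational $t$, choose a Borel set $B_t\supseteq\{v>t\}$ that misses $\{\bar u<t\}$. Then $u_{n+1}(y)=\sup\{t:y\in B_t\}$ is Borel, and $v\le u_{n+1}\le\bar u$. The sequence $u_n$ increases and satisfies $u_n(o(e))-g(e)\le u_{n+1}(s(e))$. Its limit is the required potential.

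For the last statement, removing cycles from a path does not increase its $g$-sum. What remains uses each negative arc at most once, so the path sums are bounded below. □

### 3.2 Results

**Definition 2.** The *repair cost* of a path is

$$r(\gamma)=\inf_\mu\sum_{e\in K}w(e)\,|\eta_\gamma(e)-\mu(e)|,$$

where $\mu$ ranges over the finite nonnegative combinations of the measures $\eta_\sigma$ of cycles.

The repair cost is subadditive under concatenation. Deleting the path, or closing it, shows that

$$r(\gamma)\le\min\{w(\gamma),\,d(x_n,x_0)\}.\tag{3}$$

**Lemma 2.** For every path $\gamma$,

$$r(\gamma)=\max\{-g(\gamma): |g|\le w,\ g\text{ cyclically nonnegative}\}.$$

The maximum is attained by a function that equals $w$ outside the arcs of $\gamma$.

*Proof.* This is the Hahn–Banach formula for the distance from a point to a convex cone in the weighted space $\ell^1(K,w)$. Raising a maximizer to $w$ outside $\gamma$ preserves both the constraints and the objective. □

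#### 3.2.1 Solvability

**Theorem 1.** Under Assumption B1 the following are equivalent.

(a) For $\tau=w$ and every Borel $c$ with $0\le c\le w$, the dual is solvable whenever its value is finite.

(b) For all admissible data, $\sup(D)=\inf(P)=\rho_{\rm cyc}$, and the dual is solvable whenever this value is finite.

(c) There is a constant $C$ such that $r(\gamma)\le C\|\partial\gamma\|$ for every path $\gamma$.

If (c) fails, Lemma 2 supplies a different cost for each of a sequence of bad paths. The next two lemmas let us combine these into a single cost.

**Definition 3.** A path is *$R$-remote* from a state $z$ if either $d(z,o(e))>R$ for all its arcs $e$, or $d(s(e),z)>R$ for all its arcs $e$. It is $R$-remote from a set if it is $R$-remote from each element.

**Lemma 3.** Let $F\subseteq X$ be finite and $R\ge0$. There is a constant $B$ such that every path can be cut, at states where $w_0\le B$, into at most $3^{|F|}$ pieces, each of which is $R$-remote from $F$ or has repair cost at most $2R$.

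*Proof.* First let $F=\{z\}$. If no state $x_j$ of the path has $d(z,x_j)\le R$, the path is remote. Otherwise let $j$ be the first such index. Let $i$ be the last index $i\ge j$ with $d(x_i,z)\le R$, or $i=j$ if there is none.

The piece before $x_j$ and the piece after $x_i$ are remote. The middle piece is empty or has $d(x_i,x_j)\le2R$, so (3) applies to it. Each cut state either is $z$ or is an endpoint of an arc of weight at most $R+1$. Assumption B1 therefore bounds $w_0$ at the cuts.

Subpaths of remote paths are remote. For general $F$, treat its elements in turn, each time cutting only the remote pieces. □

Call a sequence of paths $\gamma_1,\gamma_2,\dots$ *separated* if, with $R_k=3\sum_{j<k}w(\gamma_j)$, each $\gamma_k$ has $w(\gamma_k)>R_k$ and is $R_k$-remote from the states of all earlier paths.

**Lemma 4.** The arc sets $E_k$ of a separated sequence are disjoint. Let $g_k$ be the maximizer from Lemma 2 for $\gamma_k$, let $0<\epsilon_k\le1$, and define

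$$G_m=\begin{cases}\epsilon_kg_k&\text{on }E_k,\ k\le m,\\ 2w&\text{elsewhere.}\end{cases}$$

The functions $G_m$ and their pointwise limit $G$ are Borel and cyclically nonnegative. Moreover, $-w\le G\le2w$ and $G(\gamma_k)=-\epsilon_kr(\gamma_k)$.

*Proof.* Suppose $e\in E_j\cap E_k$ with $j<k$. Remoteness of $\gamma_k$ from $o(e)$ must hold through the second alternative of Definition 3, so no arc precedes $e$ in $\gamma_k$. Likewise, remoteness from $s(e)$ shows that no arc follows it. Then $w(\gamma_k)=w(e)\le R_k$, a contradiction.

Of the other assertions, only $G_m(\sigma)\ge0$ for simple cycles $\sigma$ needs proof. We may assume that $\sigma$ meets some $E_k$ with $k\le m$, and we take the largest such $k$. Let $W$ be the total weight of the arcs of $\sigma$ outside $E_k$. Since $g_k(\sigma)\ge0$ and $g_k=w$ outside $E_k$, the arcs in $E_k$ contribute at least $-W$ to $G_m(\sigma)$.

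If $\sigma$ meets no earlier $E_j$, its other arcs contribute $2W$, and we are done. Otherwise $\sigma$ passes through a state $z$ of an earlier path. Following $\sigma$ forward and backward from $z$, we find $e,e'\in E_k$ with $d(z,o(e))\le W$ and $d(s(e'),z)\le W$. Remoteness gives $W>R_k$. Each earlier arc occurs at most once in $\sigma$ and has $G_m\ge 2w-3w$. Therefore

$$G_m(\sigma)\ge-W+2W-R_k>0.\qquad\square$$

*Proof of Theorem 1.* Assume (c). For any finite $\rho\in[0,\rho_{\rm cyc}]$, the function $c-\rho\tau$ is cyclically nonnegative and is bounded in absolute value by a multiple of $w$. By Lemmas 2 and 1 it has a potential. Together with (1), this gives (b). Clearly (b) implies (a).

Suppose (c) fails. For any finite $F$ and any $R$, the ratio $r(\gamma)/\|\partial\gamma\|$ is unbounded over the paths that are $R$-remote from $F$. Indeed, if it were at most $M$ on those paths, Lemma 3 would give

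$$r(\gamma)\le3^{|F|}\big(2R+M(\|\partial\gamma\|+2B)\big)$$

for every path. Since $\|\partial\gamma\|\ge2$, this is (c).

We can thus choose inductively a separated sequence with $r(\gamma_k)>(k^2+R_k)\|\partial\gamma_k\|$. The requirement $w(\gamma_k)>R_k$ follows from (3). Apply Lemma 4 with $\epsilon_k=1/k$. Since $G(\gamma_k)<-k\|\partial\gamma_k\|$, the function $G$ has no potential. For each $\epsilon>0$, however, $G+\epsilon w$ is cyclically nonnegative and is negative on only finitely many arcs, so it has one.

Take $\tau=w$ and $c=(G+2w)/4$. The dual feasible values of $\rho$ are exactly those below $1/2$, so (a) fails. □

#### 3.2.2 No Duality Gap

**Theorem 2.** Let $w\equiv1$. The following are equivalent.

(a) $\sup(D)=\inf(P)$ for $\tau\equiv1$ and every Borel $c:K\to[0,1]$.

(b) $\sup(D)=\inf(P)=\rho_{\rm cyc}$ for all admissible data.

(c) For every $\epsilon>0$, the quantity $r(\gamma)-\epsilon|\gamma|$ is bounded above over all paths.

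*Proof.* Assume (c), and let $0\le\rho<\rho'\le\rho_{\rm cyc}$ with $\rho'$ finite. We have

$$c-\rho\tau=\frac{1+\rho}{1+\rho'}(c-\rho'\tau)+\frac{\rho'-\rho}{1+\rho'}(c+\tau).$$

By Lemma 2, the first term sums along $\gamma$ to at least a negative multiple of $r(\gamma)$. The second sums to at least a positive multiple of $|\gamma|$. By (c) and Lemma 1, $\rho$ is dual feasible. With (1) this proves (b), and (b) implies (a).

Suppose (c) fails for some $\epsilon$. By Lemma 3 and subadditivity, $r(\gamma)-\epsilon|\gamma|$ remains unbounded over the paths that are $R$-remote from any given finite set. Choose a separated sequence with $r(\gamma_k)\ge\epsilon|\gamma_k|+k+R_k$. Apply Lemma 4 with $\epsilon_k=1$, and take $\tau\equiv1$ and $c=(G+2)/4$.

Each $G_m$ has a potential, so $\int G_m\,d\mu\ge0$ for every primal feasible $\mu$. Bounded convergence gives $\inf(P)\ge1/2$. On the other hand, $(G+\epsilon)(\gamma_k)\le-k$, so $\sup(D)\le1/2-\epsilon/4$. □

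**Example 1.** Let $X=\{0,1,2,\dots\}$ and $w\equiv1$. There is an arc from each $n$ to $n+1$. There is also a backward arc from the last to the first element of each dyadic block $\{i2^k,\dots,(i+1)2^k-1\}$ with $k\ge1$. All states communicate, and $d(0,n)=n$.

A path without repeated states uses at most one backward arc. After taking one it is confined to that block, and a second would lead to a state already visited. A forward run of length $n$ splits into $O(\log(n+2))$ dyadic blocks and single states, and each block is closed by one arc. Hence $r(\gamma)=O(\log(|\gamma|+2))$.

By Theorem 2, no bounded cost has a duality gap. By Theorem 3 below, some bounded cost has no dual solution.

## 4 Bounded Data and Layered Models

From now on $w\equiv1$, except in Example 2. Admissible data are then bounded and satisfy $c+\tau\ge\delta>0$. Potentials are bounded, and $d$ counts steps. We write $\|\cdot\|$ for the supremum norm.

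**Definition 4.** The model is *layered* if there is an integer $D$ such that

(i) $d(x,y)\le D$ whenever $d(x,y)<\infty$, and

(ii) no path contains more than $D$ irreversible arcs.

Let $V_n(x)$ be the infimum of $c(\gamma)$ over paths from $x$ with $n$ arcs.

**Theorem 3.** For a deterministic transition law on Borel spaces, with $w\equiv1$, the following are equivalent.

(a) The dual is solvable for $\tau\equiv1$ and every Borel $c:K\to[0,1]$.

(b) For all admissible data, $\sup(D)=\inf(P)=\rho_{\rm cyc}$, and the dual is solvable whenever this value is finite.

(c) The model is layered.

(d) For every Borel $c:K\to[0,1]$ there is a function $\lambda$ on $X$ with $\sup_{n,x}|V_n(x)-n\lambda(x)|<\infty$.

The main task is to deduce (i) from a bound on the repair cost. We use the following obstruction.

**Definition 5.** A path with states $x_0,\dots,x_n$ is a *staircase of height $M$* if there is an integer-valued function $\varphi$ on its states such that

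- $\varphi(x_0)=M$ and $\varphi(x_n)=0$,
- $\varphi(x_i)-\varphi(x_{i-1})\in\{0,-1\}$ for every $i$, and
- $\varphi(y)-\varphi(x)\le d(x,y)$ for all states $x,y$ of the path.

**Lemma 5.** A staircase of height $M$ has repair cost at least $M$. A path with exactly $M$ irreversible arcs is a staircase of height $M$.

*Proof.* The formula

$$\bar\varphi(y)=\min\Big\{M,\ \min_i\big[\varphi(x_i)+d(x_i,y)\big]\Big\}\tag{4}$$

extends $\varphi$ to $X$, and $\bar\varphi(y)-\bar\varphi(x)\le d(x,y)$ for all $x,y$. The function $g(e)=\max\{\bar\varphi(s(e))-\bar\varphi(o(e)),-1\}$ is cyclically nonnegative, satisfies $|g|\le1$, and sums to $-M$ along the staircase. Lemma 2 gives the first assertion.

For the second, assign to index $i$ the number of irreversible arcs after $x_i$. If this number is larger for $i$ than for $j$, then $d(x_j,x_i)=\infty$. The assignment is thus a well-defined function of the state and has the required properties. □

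A *geodesic* is a path with $d(x_0,x_n)=n$. Its states are distinct, and its subpaths are geodesics. A path $\gamma$ is *$b$-near* a path $\sigma$ if, for every state $y$ of $\gamma$, there are states $x,x'$ of $\sigma$ with $d(x,y)\le b$ and $d(y,x')\le b$.

A long geodesic need not be hard to repair, since a single arc may lead back to its start. The next lemma shows that if such returns are always available, they can be chained into a different path that is hard to repair.

**Lemma 6.** For each $\ell\ge1$, let $\sigma_\ell$ be a geodesic with $\ell$ arcs. There is an integer $b$ such that, for every $M\ge1$, some staircase of height $M$ is $b$-near some $\sigma_\ell$ with $\ell\ge M$.

*Proof.* If the subpaths of the $\sigma_\ell$ include staircases of every height, take $b=0$. Otherwise fix $b\ge1$ such that none of these subpaths is a staircase of height $b$.

We use the following terms for the indices of one geodesic $\sigma_\ell$ with states $x_0,\dots,x_\ell$.

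- An *interval* is a set of consecutive indices.
- There is a *jump* from $j$ to $i<j$ if $d(x_j,x_i)\le b$. Its *size* is $j-i$.
- There is a *$(t,R)$-move* from $i$ to $i'$ if $i'\le i-R$ and some index $j\in[i,i+t]$ has a jump to $i'$.

Here $t$ and $R$ are positive integers. A $(t,R)$-move remains one if $t$ is increased or $R$ is decreased.

*Claim.* For each $n\ge0$ there is a $t$ with the following property. For every $R$, some $\sigma_\ell$ has an interval of $R$ indices, each of which starts a chain of $n$ consecutive $(t,R)$-moves.

The claim is trivial for $n=0$. Suppose it holds for $n$ with the value $t_0$, but fails for $n+1$. Then for every $t$ there is an $R(t)$ such that every interval of $R(t)$ indices, in every $\sigma_\ell$, contains an index that starts no chain of $n+1$ consecutive $(t,R(t))$-moves. Define

$$\Lambda_p=R(t_p)+t_p,\qquad t_{p+1}=2\Lambda_p,\qquad p=0,\dots,b-1.$$

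By the claim for $n$, there is an interval $I_b$ of $t_b$ indices, each of which starts a chain of $n$ consecutive $(t_0,t_b)$-moves.

We construct nested intervals $I_b\supseteq I_{b-1}\supseteq\dots\supseteq I_0$, where $I_p$ has $t_p$ indices and left endpoint $m_p$. Given $I_{p+1}$, consider its right half, which has $\Lambda_p$ indices. Among the first $R(t_p)$ of these, choose an index $m_p$ that starts no chain of $n+1$ consecutive $(t_p,R(t_p))$-moves. Put $I_p=[m_p,m_p+t_p-1]$. Then

$$m_p\ge m_{p+1}+\Lambda_p.\tag{5}$$

Furthermore,

$$\text{every jump from }I_p\text{ into }I_b\text{ has size less than }\Lambda_p.\tag{6}$$

Indeed, a jump of size at least $\Lambda_p$ would land at some $i'\le m_p-R(t_p)$, and would give a $(t_p,R(t_p))$-move from $m_p$. Since $i'\in I_b$, $t_0\le t_p$ and $t_b\ge R(t_p)$, another $n$ such moves could follow. This contradicts the choice of $m_p$.

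For $m_b\le i\le m_0$, set $\varphi(x_i)=\min\{p:i\ge m_p\}$. By (5), this function descends from $b$ to $0$ in steps of at most one. Suppose $\varphi(x_i)>\varphi(x_j)=p$. Then $i<j$, $p<b$ and $j\in I_p$.

If $d(x_j,x_i)>b$, then certainly $\varphi(x_i)-\varphi(x_j)\le d(x_j,x_i)$. Otherwise there is a jump from $j$ to $i$, and (5) and (6) give $i>j-\Lambda_p\ge m_{p+1}$. Hence $\varphi(x_i)-\varphi(x_j)=1\le d(x_j,x_i)$. The subpath from $x_{m_b}$ to $x_{m_0}$ is therefore a staircase of height $b$. This contradiction proves the claim.

Now apply the claim with $n=M$, and choose $R>M(t+b)+2$. We obtain a chain $i_0>i_1>\dots>i_M$ of $(t,R)$-moves on some $\sigma_\ell$, and necessarily $\ell\ge M$. Carry out each move by at most $t$ forward arcs of $\sigma_\ell$, followed by at most $b$ arcs that realize the jump. The resulting path $\gamma$ is $b$-near $\sigma_\ell$ and has at most $M(t+b)+1$ states.

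Let $\psi=d(x_0,\cdot)$, where $x_0$ is the first state of $\sigma_\ell$. Then $\psi(x_i)=i$, and $\psi$ is finite on $\gamma$. For $q=1,\dots,M$, the choice of $R$ lets us pick an integer $n_q$ strictly between $i_q$ and $i_{q-1}$ that is not a value of $\psi$ on $\gamma$. Put

$$\varphi(y)=\#\{q:\psi(y)>n_q\}.$$

For states $x,y$ of $\gamma$ we have $\varphi(y)-\varphi(x)\le(\psi(y)-\psi(x))^+\le d(x,y)$. Along an arc, $\psi$ rises by at most one. Since $\psi$ avoids every $n_q$ on $\gamma$, the function $\varphi$ never increases along $\gamma$. It takes every value from $M$ to $0$, because $\varphi(x_{i_q})=M-q$. Thus $\gamma$ is a staircase of height $M$. □

For the converse direction, let $\rho(x)$ be the infimum of $c(\sigma)/\tau(\sigma)$ over the cycles that have $\tau(\sigma)>0$ and are reachable from $x$.

**Lemma 7.** Let the model be layered, let the data be admissible, and let $\rho\in[0,\infty)$.

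(a) Every path has $r(\gamma)\le D(D+2)$.

(b) If $\rho\le\rho(x)$, every path from $x$ has $(c-\rho\tau)(\gamma)\ge-D(D+2)\|c-\rho\tau\|$.

(c) If $\rho>\rho(x)$, there is an infinite path from $x$ whose initial segments $\gamma$ all satisfy $(c-\rho\tau)(\gamma)\le D\|c\|$.

*Proof.* Deleting the irreversible arcs of a path leaves at most $D+1$ pieces. In each piece the first state is reachable from the last, so at most $D$ arcs close it. In total we delete or add at most $D(D+2)$ arcs, and the resulting cycles are reachable from the initial state. This proves (a) and (b).

For (c), choose a cycle reachable from $x$ on which $c-\rho\tau$ has nonpositive sum. Restart the cycle at a position where its partial sums are largest. All partial sums along its infinite repetition are then nonpositive. That position can be reached from $x$ in at most $D$ steps. □

*Proof of Theorem 3.* For the data in (a), summing the dual constraint along arbitrarily long paths gives $\sup(D)\le1$. By Theorem 1, both (a) and (b) are therefore equivalent to boundedness of $r$.

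A layered model has bounded $r$ by Lemma 7. Conversely, if $r$ is bounded, Lemma 5 bounds the heights of staircases and gives (ii). If (i) failed, there would be geodesics of every length, and Lemma 6 would give staircases of every height. Thus (a), (b) and (c) are equivalent.

Assume (c) and let $\tau\equiv1$. By (ii), every infinite path contains an arc that lies on a cycle, so $\rho(x)\in[0,1]$. Lemma 7 gives

$$-D(D+2)\le V_n(x)-n\rho(x)\le D,$$

which is (d).

Finally assume (d), and let $\rho^*=\sup(D)$. Each dual feasible $\rho$ satisfies $\lambda(x)\ge\rho$ for all $x$, so $\lambda\ge\rho^*$. The path sums of $c-\rho^*$ are therefore bounded below. Lemma 1 gives (a). □

**Corollary 1.** Suppose the number of actions per state is uniformly bounded. The conditions of Theorem 3 hold if and only if the number of states reachable from a state is uniformly bounded.

*Proof.* With at most $m$ actions per state, (i) allows at most $1+m+\dots+m^D$ reachable states. Conversely, a bound on the number of reachable states bounds both the finite distances and the number of classes that a path visits. □

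**Example 2.** Uniform bounds on cost and time are not necessary when the weight is unbounded. On $X=\{0,1,2,\dots\}$, take arcs $0\to n$ of weight $n$ and $n\to0$ of weight $1$, for $n\ge1$. Any path is repaired by deleting at most one arc into $0$ and adding at most one, so $r\le2$. The conditions of Theorem 1 hold, although $d(0,n)=n$.

## 5 Compact Models

The costs constructed in Section 3 may be discontinuous. We now turn to continuous costs and to optimal policies.

**Assumption B2.** *The set $K$ is compact and $s$ is continuous.*

Under this assumption $X$ is compact, and so is $\{(x,y):d(x,y)\le n\}$ for every $n$.

### 5.1 Continuous Costs

**Assumption B3.** *There is a countable set $Z\subseteq X$ such that every infinite path contains a state that communicates with an element of $Z$.*

This holds if there are countably many communicating classes, and in particular if all states communicate. It involves no uniform bound.

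**Theorem 4.** Let Assumption B2 hold and let $\tau\equiv1$.

(a) Under Assumption B3, the dual is solvable for every continuous $c:K\to[0,1]$ if and only if the model is layered.

(b) Without Assumption B3, the model is layered if and only if there is a constant $C$ such that every continuous $c:K\to[0,1]$ has an optimal dual solution with $\|u\|\le C$.

We do not know whether Assumption B3 can be omitted in (a). The proof uses two lemmas.

**Lemma 8.** Let Assumption B2 hold. Let $Y\subseteq X$ be compact, possibly empty, with $d\le D_1$ on $Y\times Y$, where $D_1\ge0$. If $\gamma$ is a staircase of height $M$, there is a continuous $g:K\to[-1,1]$ such that

- the path sums of $g$ are bounded below,
- $g(\gamma)\le D_1-M$, and
- $g$ vanishes on all arcs with both endpoints in some neighborhood of $Y$.

*Proof.* Let $p$ and $q$ be the least and greatest values on $Y$ of the extension (4), with $p=q=0$ if $Y$ is empty. Then $q-p\le D_1$. The function

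$$\varphi'=\min\{\bar\varphi,p\}+(\bar\varphi-q)^+$$

equals $p$ on $Y$ and satisfies $\varphi'(y)-\varphi'(x)\le d(x,y)$. Along $\gamma$ its increments are $0$ or $-1$, and it falls by at least $M-D_1$.

Let $S_i$ be the set of states in $Y$ or on $\gamma$ at which $\varphi'=i$. For $i<j$, the compact set $S_i\times S_j$ misses the compact set $\{d\le j-i-1\}$. Hence there are open sets $U_i\supseteq S_i$ with $d\ge j-i$ on $U_i\times U_j$ whenever $i<j$. In particular, the $U_i$ are disjoint. The function

$$\varphi''(y)=\min\Big\{M,\ \min_i\ \inf_{x\in U_i}[i+d(x,y)]\Big\}$$

equals $i$ on $U_i$ and rises by at most one along any arc.

Put $h(e)=\max\{\varphi''(s(e))-\varphi''(o(e)),-1\}$. This function is locally constant on the open set $O$ of arcs with both endpoints in $\bigcup_iU_i$. Choose a closed neighborhood $N\subseteq U_p$ of $Y$. Choose also a continuous $\chi:K\to[0,1]$, with support in $O$, that equals $1$ on the arcs of $\gamma$ and on all arcs with both endpoints in $N$.

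Then $g=\chi h+1-\chi$ is continuous and has the last two properties. Since $g\ge h$, its path sums are at least $-M$. □

**Lemma 9.** Let Assumptions B2 and B3 hold, and suppose the model is not layered. There is a compact set $Y$ with $d$ bounded on $Y\times Y$ such that every neighborhood of $Y$ contains staircases of arbitrarily large height.

*Proof.* If (i) fails, let $\mathcal G$ be the family of geodesics. If (i) holds with constant $D$ but (ii) fails for every constant, let $\mathcal G$ be the family of paths in which any $D+1$ consecutive arcs include an irreversible one. In both cases $\mathcal G$ is closed under taking subpaths and has arbitrarily long members. In the second case, these are obtained by replacing the pieces between irreversible arcs by geodesics.

Consider the infinite paths all of whose finite segments are limits of members of $\mathcal G$ of the same length. They form a nonempty compact subset of $K^{\mathbb N}$ that the shift maps into itself. Let $\Omega$ be a minimal nonempty closed subset of it with this invariance property.

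Write $B(z,n)=\{y:d(z,y)\le n,\ d(y,z)\le n\}$, which is compact. By Assumption B3, the countably many closed sets

$$\{\omega\in\Omega:x_i(\omega)\in B(z,n)\},\qquad z\in Z,\quad i,n\ge0,$$

cover $\Omega$. By Baire's theorem, one of them has nonempty interior in $\Omega$. Fix its $z$, $i$ and $n$. By minimality and compactness, there is an $L$ such that every element of $\Omega$ enters that interior within $L$ shifts.

Consequently, from time $i$ on, a path in $\Omega$ visits $B(z,n)$ at least once in every $L+1$ consecutive times. From time $i+L$ on it therefore stays in $B(z,n+L)$. Approximating its segments, we find $\sigma_\ell\in\mathcal G$ with $\ell$ arcs whose states lie within $1/\ell$ of $B(z,n+L)$ in a fixed metric for $X$.

There is a $b$ such that, for every $M$, a staircase of height $M$ is $b$-near some $\sigma_\ell$ with $\ell\ge M$. In the first case this is Lemma 6. In the second it follows from Lemma 5, with $b=0$.

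Put $Y=B(z,n+L+b)$. Since $\{d\le b\}$ is closed, every limit point of states of these staircases, as $M\to\infty$, belongs to $Y$. By compactness, the staircases eventually lie in any given neighborhood of $Y$. □

*Proof of Theorem 4.* In a layered model, Theorem 3 and Lemmas 1 and 7 give optimal dual solutions with $\|u\|\le D(D+2)$. Suppose now that the model is not layered.

For (b), Lemmas 5 and 6 give staircases of every height $M$. Apply Lemma 8 with $Y=\emptyset$ and $D_1=0$, and put $c=(g+1)/2$. The value $1/2$ is dual feasible. Summing the constraint of any optimal pair $(\rho,u)$ along the staircase gives $\|u\|\ge M/4$. Thus no uniform bound exists.

For (a), take $Y$ from Lemma 9. We construct staircases $\gamma_k$, continuous functions $g_k$ and neighborhoods $N_k$ of $Y$ in turn. At step $k$, set

$$\epsilon_k=2^{-k}\Big(1+\sum_{j<k}|\gamma_j|\Big)^{-1}.$$

Choose $\gamma_k$ inside $\bigcap_{j<k}N_j$, so high that the function $g_k$ of Lemma 8 satisfies $\epsilon_kg_k(\gamma_k)\le-k$. Let $N_k$ be the neighborhood supplied by that lemma.

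The function $g=\sum_k\epsilon_kg_k$ is continuous, and $|g|\le1$. On $\gamma_k$ the earlier terms vanish, and the later terms contribute at most $1$ in total. Hence $g(\gamma_k)\le1-k$, and $g$ has no potential.

For each $\epsilon>0$, the function $g+\epsilon$ dominates a finite partial sum of the series. Its path sums are therefore bounded below, so it has a potential. For $c=(g+1)/2$, the dual feasible values of $\rho$ are exactly those below $1/2$. □

**Corollary 2.** Let Assumption B2 hold, let $\tau\equiv1$, and suppose all states communicate. The dual is solvable for every continuous nonnegative cost if and only if there is a $D$ with the following property: every nonempty Borel set can be entered from every state within $D$ steps by a stationary deterministic policy that depends only on the set.

For bounded admissible data, this property is Assumption A9 of Klabjan and Adelman (2006).

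*Proof.* Costs can be rescaled to $[0,1]$. By Theorem 4, solvability is then equivalent to boundedness of $d$, which the stated property implies. Conversely, let $d\le D$ and pick a state $z$ in the target set. The function $(x,a)\mapsto d(s(x,a),z)$ is lower semicontinuous, so it has a Borel minimizing selector by the selection theorem stated below. Outside $z$, this selector reduces the distance to $z$ by one at each step. □

**Example 3.** Consider a perishable stock with $X=[0,1]$, $A(x)=[0,1/2]$ and $s(x,a)=x/2+a$. The communicating classes are $\{0\}$, $(0,1)$ and $\{1\}$, and $d(1/2,2^{-n-1})=n$. By Theorem 4, some continuous cost has no dual solution.

### 5.2 Existence of Optimal Policies

We use the following selection theorem (Bertsekas and Shreve (1978), Proposition 7.33). Let $S$ be metrizable, let $T$ be compact and metrizable, and let an extended real function be lower semicontinuous on a closed subset of $S\times T$. Its minimum over the nonempty sections is a lower semicontinuous function of the point of $S$, and it is attained by a Borel selector.

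**Theorem 5.** Let Assumption B2 hold and let the model be layered. Let $(c,\tau)$ be bounded admissible data with $c$ lower semicontinuous and $\tau$ continuous. There is a stationary deterministic policy $f$ such that

$$J(f,x)=J(x)=\rho(x)\qquad\text{for every }x\in X.$$

If $\rho(x)<\infty$, the trajectory of $f$ from $x$ satisfies, for every $n$,

$$\sum_{k<n}\big[c(x_k,a_k)-\rho(x)\tau(x_k,a_k)\big]\le D\|c\|.\tag{7}$$

*Proof.* Fix a policy $\pi$ and a state $x$. Let $C_n$ and $T_n$ be the expected cost and time of the first $n$ transitions, so that $C_n+T_n\ge\delta n$. If $T_n$ is bounded, then $C_n/T_n\to\infty$. If $T_n\to\infty$, Lemma 7(b) gives $\liminf C_n/T_n\ge\rho$ for every finite $\rho\in[0,\rho(x)]$. Hence $J(\pi,x)\ge\rho(x)$. The same bound holds along any single infinite path from $x$.

For $\rho\ge0$ define

$$H(x,\rho)=\min\ \sup_{n\ge0}\sum_{k=1}^{n}(c-\rho\tau)(e_k),$$

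where the minimum is over the infinite paths from $x$. The space of infinite paths is compact, so the selection theorem shows that the minimum is attained and that $H\ge0$ is lower semicontinuous. By Lemma 7(c) and lower semicontinuity,

$$H(x,\rho)\le D\|c\|\qquad\text{whenever }\rho\ge\rho(x).\tag{8}$$

Conversely, suppose $H(x,\rho)<\infty$. Along a minimizing path we have $C_n-\rho T_n\le H(x,\rho)$, and so $(1+\rho)T_n\ge\delta n-H(x,\rho)$. Thus $T_n\to\infty$ and $\limsup C_n/T_n\le\rho$. The first paragraph now gives

$$H(x,\rho)<\infty\ \Longrightarrow\ \rho(x)\le\rho.\tag{9}$$

By (8) and (9), the sets $\{x:\rho(x)\le\rho\}=\{x:H(x,\rho)\le D\|c\|\}$ are closed. In particular, $\rho(\cdot)$ is Borel.

Separating the first arc of a minimizing path gives

$$H(x,\rho)\ge\min_{a\in A(x)}\big\{c(x,a)-\rho\tau(x,a)+H(s(x,a),\rho)\big\}.\tag{10}$$

Let $a(x,\rho)$ be a Borel minimizer in (10). Put $f(x)=a(x,\rho(x))$ if $\rho(x)<\infty$, and $f(x)=a(x,0)$ otherwise. In the latter case every policy has infinite cost from $x$, so there is nothing more to prove.

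Let $\rho(x)<\infty$ and $y=s(x,f(x))$. By (8) and (10), $H(y,\rho(x))$ is finite, so (9) gives $\rho(y)\le\rho(x)$. The reverse inequality holds because $y$ is reachable from $x$. Thus $\rho(\cdot)$ is constant along the trajectory of $f$, and summing (10) gives (7). As before, (7) forces $T_n\to\infty$ and $J(f,x)\le\rho(x)$. □
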